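# Integrating Big Data and Survey Data without Record Linkage: Optimal Designs and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Big data can reduce the variance of a survey median without introducing selection bias, provided we know which respondents appear in the big data. We show that survey design can replace this knowledge. Suppose that $m$ of $n$ units can be surveyed, that the population varies with smoothness $s$ over a $d$-dimensional linkage key, and that noise in the key leaves each big-data record with about $k$ plausible owners. We determine the local asymptotic minimax risk over all sequential designs and all estimators, including its constant. If $\log n\ll k\ll m^{2s/(2s+d)}$, the big data are of no use under Poisson sampling, yet a cluster design that links no records is as efficient as a survey whose respondents are linked perfectly. If $k\gg m^{2s/(2s+d)}$, no design can benefit from the big data. The results allow for measurement error and hold for all quantiles and other bounded monotone m-estimators.

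## 1 Introduction

Kim and Tam [1] showed how a probability survey can correct big data whose selection mechanism is unknown. Covey [2] used their weights to construct an integrated median with a smaller variance than the survey median. Its construction requires certain knowledge of the overlap between the two sources. Covey closes by asking what can be done under measurement error, under uncertain linkage, and for m-estimators other than the median.

Efficiency is now well understood when links are known. Covey and Buonamano [3] treat general estimating equations, Morikawa and Kim [4] derive efficient estimators when big-data membership is observed in the survey, and Čiginas et al. [5] optimise a survey drawn from the units that the big data miss. Armstrong [6] gives efficiency bounds over sequential designs when the covariates of every unit are observed. With imperfect links, Breidt et al. [7] and Zhang [8] construct difference and regression estimators from candidate links for a given design, and the gain shrinks as the links deteriorate. Jiao et al. [9] study the detection of dependence between unlinked files, and Fan et al. [10] study the posterior distribution of the links when each record has a bounded number of plausible partners. We know of no result that says how much unlinked big data are worth when the statistician is free to choose the survey.

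We answer this question for keys observed with additive noise, such as perturbed locations. In Section 2, we define three benchmark variances and an integrated estimator that uses no links. In Section 3, we show that it recovers the perfect-linkage variance even when the number of plausible owners of each record grows polynomially. In Section 4, we show that no design and estimator can improve on it in that range, and that the entire gain is lost beyond a sharp threshold. Section 5 concludes, and proofs are in the appendix in Section 7.

Our estimator is a difference estimator with auxiliary cluster totals, which is a classical form (Chapter 8 of Särndal et al. [11]). Its optimality and the threshold are what is new. The lower bounds adapt the van Trees inequality [12] and a disagreement coupling for random matchings of the kind used by van den Berg [13].

## 2 Integrated Estimation without Linkage

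Let $(U_i,X_i,Z_i)$, $i=1,\dots,n$, be an i.i.d. population with distribution $P$. The key $U_i$ lies in the unit cube of $\mathbb R^d$, whose opposite faces we identify to avoid boundary effects. The study variable is $X_i$. The big-data value $Z_i$ lies in a standard Borel space and equals a special symbol $\varnothing$ if unit $i$ is outside the big-data stratum $B$. Both membership of $B$ and the error in $Z_i$ may depend on $X_i$ in an unknown way.

The frame lists $U_1,\dots,U_n$. The big data are the *unordered* collection $\{(U_i^*,Z_i):i\in B\}$, where
$$U_i^*=U_i+r\xi_i \pmod 1 .$$
The $\xi_i$ are i.i.d. with a fixed distribution and are independent of the population, and $r$ may depend on $n$. We call
$$k=nr^d$$
the *ambiguity*, since it is the order of the number of units within one key error of a record.

A *strategy* is a design together with an estimator. The design selects units one at a time and observes $X_i$ for each. Every decision to select or stop may depend on the frame, the big data, earlier responses and a random seed. The resulting sample $A$ must satisfy $\mathbb E|A|\le m$.

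The target $\theta_P$ is the zero of $\Psi_P(\theta)=\mathbb E_P[\psi_\theta(X)]$, where $\psi_\theta(x)\in[-1,1]$ is nonincreasing and right-continuous in $\theta$. The median corresponds to $\psi_\theta(x)=1/2-I(x\le\theta)$, and other quantiles and Huber's location parameter are also covered. For a distribution $P_0$, write $\theta_0=\theta_{P_0}$, $\psi=\psi_{\theta_0}(X)$ and $f=-\Psi_{P_0}'(\theta_0)$. For a quantile, $f$ is the density at $\theta_0$. Under $P_0$, define
$$\sigma_1^2=\operatorname{Var}(\psi\mid U,Z),\qquad \sigma_2^2=\mathbb E[\sigma_1^2\mid U],\qquad \sigma_3^2=\operatorname{Var}(\psi\mid U),\qquad V_j=\frac{(\mathbb E\sigma_j)^2}{f^2}.$$
Then $V_1\le V_2\le V_3$. For a small sampling fraction, these are the familiar variances under Neyman allocation [6, 11, 14] when, respectively:

1. all links are known before the survey is designed;
2. the design uses only the frame, and respondents are then linked perfectly;
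3. there are no big data.

We now define our strategy. Fix $s>0$ and put
$$\gamma=\frac{2s}{2s+d}.$$
Let $\|\cdot\|_s$ denote the Hölder norm of order $s$ in the argument $u$, maximised over any other arguments. Partition the key space into cubes $Q$ of side $R$, and put $K=nR^d$. Choose $K$ and a pilot size $m_0$ so that
$$\frac{m}{\log m}\le m_0\le \frac m4,\qquad k+1=o(K),\qquad K=o(m_0^\gamma). \tag{1}$$
Whenever $k=o(m^\gamma)$, this can be done with $m_0=o(m)$.

A *working model* is a triple $W=(g,h,a)$, where $g(u)$ and $h(u,z)$ have finite norm $\|\cdot\|_s$, $h(u,\varnothing)=0$, and $a(u)$ is continuous and positive. The sum $g+h$ predicts $\psi$, and $a$ allocates the sample. Let $a_Q$ be the value of $a$ at the centre of $Q$, and let
$$\bar a=\frac1n\sum_Q\sum_{U_i\in Q}a_Q,\qquad T_Q(\theta)=\sum_{U_i\in Q}\psi_\theta(X_i).$$
By the *root* of a nonincreasing function $F$ we mean $\inf\{\theta:F(\theta)\le0\}$, projected onto a compact interval $\Theta$ with $\theta_0$ in its interior. Given a finite list of working models, we proceed in three steps.

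*Step 1.* Draw a simple random sample of $2m_0$ units and split it at random into halves. Let $\tilde\theta$ be the root of $\sum\psi_\theta(X_i)$ over the first half. With $A_0$ the second half, compute for each model
$$\hat\mu(u)=\frac1{m_0}\sum_{i\in A_0}\kappa_\ell(u-U_i)\{\psi_{\tilde\theta}(X_i)-g(U_i)\}-\frac1n\sum_{i\in B}\kappa_\ell(u-U_i^*)h(U_i^*,Z_i),$$
$$H_Q=\sum_{U_i\in Q}g(U_i)+\sum_{i\in B:\,U_i^*\in Q}h(U_i^*,Z_i)+n\int_Q\hat\mu .$$
Here $\kappa_\ell(u)=\ell^{-d}\kappa(u/\ell)$ and $\ell=m_0^{-1/(2s+d)}$. The kernel $\kappa$ is bounded and compactly supported, integrates to one, and has vanishing moments of orders $1,\dots,\lceil s\rceil-1$.

*Step 2.* Select cubes independently with probability $m_0/n$ and survey all their units. Choose the model that minimises
$$\hat\Sigma(W)=\frac{\bar a}{m_0}\sum_{Q\text{ selected}}\frac{(T_Q(\tilde\theta)-H_Q)^2}{a_Q}.$$

*Step 3.* With that model and $m_1=m-3m_0$, select cubes afresh and independently with probabilities $\pi_Q=m_1a_Q/(n\bar a)$, and survey all their units. Let $w_Q=1/\pi_Q$ for selected cubes and $w_Q=0$ otherwise. The estimator $\hat\theta$ is the root of
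$$\hat\Psi(\theta)=\frac1n\sum_Q\{H_Q+w_Q(T_Q(\theta)-H_Q)\}.$$

The expected sample size is at most $m$, and no record is ever assigned to a unit. For every population and every big-data file, $\hat\Psi(\theta)$ is exactly design-unbiased for $\Psi_n(\theta)=n^{-1}\sum_{i=1}^n\psi_\theta(X_i)$.

## 3 Asymptotic Normality

The variance of the estimator is determined by
$$\Sigma_P(W)=\mathbb E_P[a(U)]\;\mathbb E_P\!\left[\frac{e^2}{a(U)}\right],\qquad e=\psi_{\theta_P}(X)-g(U)-h(U,Z),$$
which does not involve the key error.

**Theorem 3.1**
*Assume that:*

a) *$m/n\to0$ and $\log n=O(\log m)$.*

b) *For some probability measure $\nu$, $P_0$ has a density $p_0(u,x,z)$ with respect to $du\,\nu(dx,dz)$ that is bounded away from zero and has $\|p_0\|_s<\infty$.*

c) *$\Psi_{P_0}$ is continuous, is continuously differentiable near its zero $\theta_0$, and has $f>0$.*

*If (1) holds with $m_0=o(m)$, then under $P_0$*
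$$\sqrt m(\hat\theta-\theta_0)\Rightarrow N\big(0,\Sigma^*/f^2\big),\qquad \min_W\hat\Sigma(W)\xrightarrow{p}\Sigma^*,$$
*where $\Sigma^*$ is the minimum of $\Sigma_{P_0}(W)$ over the list. The infimum of $\Sigma_{P_0}(W)/f^2$ over all working models is $V_2$.*

Thus the strategy can learn how the big data relate to the study variable without seeing a linked pair. A single countable family of models has infimum $V_2$ for every $P_0$. Take $g$ and $\log a$ to be trigonometric polynomials with rational coefficients, and take $h$ to be a finite sum of such polynomials multiplied by indicators from a countable generating algebra. By a diagonal argument, a list that grows slowly enough through this family gives the limit $N(0,V_2)$.

When $\Sigma^*>0$, the set of $\theta$ with $m\hat\Psi(\theta)^2\le1.96^2\min_W\hat\Sigma(W)$ is an asymptotic 95% confidence interval in the manner of Woodruff [15].

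Assumption a) describes a survey that is small relative to the population, but the gain does not depend on this. Suppose that $m/n\to\bar\pi\in(0,1)$ and that we use one model with $a\equiv1$. The proof then gives the asymptotic variance
$$\{\bar\pi\,\mathbb E\psi^2+(1-\bar\pi)\,\mathbb Ee^2\}/f^2. \tag{2}$$
For the median with exactly measured big data, $g=0$ and $h(u,z)=\psi_{\theta_0}(z)$, this is $\bar\pi$ times the variance $V^{DI}$ in Theorem 4.1 of Covey [2] with $\pi_i=\bar\pi$. The factor arises only because we normalise by $\sqrt m$ instead of $\sqrt n$.

Assumption b) says that the population changes smoothly with the key. It requires no smoothness in $x$ or $z$, and no missing-at-random condition. For a quantile, Assumption c) holds if $X$ is continuously distributed with a positive continuous density near $\theta_0$. The distribution of $\xi_i$ is arbitrary and need not be known, since only an upper bound on $r$ is used in choosing the cubes.

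## 4 Efficiency and the Limits of Integration

Let $\mathcal P_\varepsilon$ contain the distributions whose densities with respect to $du\,d\nu$ satisfy $\|p-p_0\|_s\le\varepsilon$. Define
$$\mathcal R_n(\varepsilon)=\inf_{\text{strategies}}\ \sup_{P\in\mathcal P_\varepsilon}m\,\mathbb E_P(\hat\theta-\theta_P)^2,$$
where $\hat\theta$ now denotes an arbitrary estimator and the budget must hold throughout $\mathcal P_\varepsilon$. Strategies may depend on $P_0$, $\varepsilon$, $r$ and the distribution of $\xi_i$, and need not be unbiased or use probability sampling. We say that the *minimax variance* is $V$ if both $\liminf_n\mathcal R_n(\varepsilon)$ and $\limsup_n\mathcal R_n(\varepsilon)$ tend to $V$ as $\varepsilon\to0$.

**Theorem 4.1**
*In addition to Assumptions a) to c), assume that:*

d) *$\nu$ has a bounded density $\lambda(x,z)$ with respect to the product of its marginals $\nu_X$ and $\nu_Z$. Also, $\nu_Z(\{\varnothing\})>0$ and $\lambda(x,\varnothing)$ is bounded away from zero.*

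e) *$\xi_i$ has a positive density whose logarithm is Lipschitz.*

*Then the minimax variance is*
$$\begin{cases}V_1&\text{if }k\to0,\\[2pt] V_2&\text{if }k/\log n\to\infty\text{ and }k/m^{2s/(2s+d)}\to0,\\[2pt] V_3&\text{if }k/m^{2s/(2s+d)}\to\infty.\end{cases}$$

*Suppose instead that only Poisson sampling of units is allowed, with inclusion probabilities that may depend on the frame and the big data but are bounded by a sequence tending to zero. Then $\liminf_n\mathcal R_n(\varepsilon)\ge V_3$ for every small $\varepsilon>0$ whenever $k/\log n\to\infty$.*

For an example, suppose that the key is independent of $(X,Z)$, that the big data cover a random fraction $\rho<1$ of units, and that they report $X$ in finitely many brackets, one of which ends at the median. Then
$$V_1=\frac{(1-\rho)^2}{4f^2},\qquad V_2=\frac{1-\rho}{4f^2},\qquad V_3=\frac1{4f^2}.$$
With 80% coverage, the sample sizes needed for a given precision in the three regimes are in the ratio $1:5:25$.

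The theorem has three implications. First, poor linkage need not cost any of the gain from integration at the estimation stage. What is lost in the middle regime is the ability to direct the survey towards units about which the big data say little, and no sequential design can recover it.

Second, clustering is what secures the gain. It is ordinarily accepted as a loss of precision in return for cheaper fieldwork, but here it lowers the variance from $V_3$ to $V_2$ at the same sample size. Key errors move few records across the boundary of a large cube, so the totals of the two sources over that cube describe nearly the same units.

Third, the tolerable ambiguity is set by the survey size. Cubes must hold many more than $k$ units, and a trend in the residuals then inflates the variance by $K$ times its mean square. The trend can be removed only to within the nonparametric rate $m^{-\gamma}$ of Stone [16]. The theorem shows that this obstruction applies to every strategy. For a twice-differentiable population in the plane, the threshold is $k\asymp m^{2/3}$.

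Assumptions d) and e) are used only for the lower bounds. The first part of d) prevents the values themselves from serving as identifiers, as they would if a continuous variable were recorded to infinite precision in both sources. It holds whenever $Z$ takes finitely many values. The second part says that every kind of unit has some chance of being missed. Assumption e) covers Laplace, logistic and Student errors, including the planar Laplace noise used to protect location privacy [17].

## 5 Conclusion

We have found the value of big data that cannot be linked to a survey, allowing for unknown selection and measurement error. Until the ambiguity reaches order $m^{2s/(2s+d)}$, a suitable design does at least as well as perfect linkage of the respondents to a frame-based survey. Beyond that order, the big data give no first-order improvement.

Several questions remain. Theorem 4.1 does not give the constant in the two transition windows, where $k$ lies between a constant and $\log n$ or has the same order as $m^\gamma$. Our lower bounds do not cover Gaussian key errors or non-vanishing sampling fractions, although Section 3 does. Finally, we have assumed that keys are available on the frame and have a Euclidean geometry. It would be useful to know what replaces the threshold for keys such as names.

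## 7 Appendix

Assumptions a) to c) hold throughout, and $\varepsilon$ is small. The constant $C$ may change from line to line. It never depends on $n$, on $P\in\mathcal P_\varepsilon$, or on the tolerance $\eta$ introduced below.

### 7.1 Upper bounds

**Lemma 7.1**
*There are an interval $\Theta_\varepsilon=[\theta_0-C\varepsilon,\theta_0+C\varepsilon]$ and a number $\varepsilon'>0$, tending to zero with $\varepsilon$, such that the following hold for all $P\in\mathcal P_\varepsilon$. The function $\Psi_P$ is continuous with a unique zero $\theta_P\in\Theta_\varepsilon$, and*
$$|\theta-\theta_P+\Psi_P(\theta)/f|\le\varepsilon'|\Psi_P(\theta)|,\qquad\theta\in\Theta_\varepsilon. \tag{3}$$
*If $\theta_P\in\Theta$, then for $y>0$*
$$\Pr(|\Psi_P(\tilde\theta)|>y)\le2e^{-m_0y^2/2},\qquad \mathbb E\sup_\theta|\Psi_n(\theta)-\Psi_P(\theta)|^2\le C/n. \tag{4}$$

*Proof.*

We have $|p/p_0-1|\le C\varepsilon$. Since $\psi_\theta$ is monotone, every increment of $\Psi_P$ is within a factor $1\pm C\varepsilon$ of the same increment of $\Psi_{P_0}$. Together with $|\Psi_P(\theta_0)|\le\varepsilon$ and Assumption c), this proves the claims up to (3).

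Suppose that $\Psi_P$ exceeds $y$ somewhere, and fix $t$ with $\Psi_P(t)=y$. If $\Psi_P(\tilde\theta)>y$, then $\tilde\theta<t<\theta_P$, so the pilot average of $\psi_t(X_i)$ is nonpositive. Hoeffding's inequality bounds the probability of this by $e^{-m_0y^2/2}$. The other tail is similar.

Finally, $(1-\psi_\theta(X))/2$ is the conditional distribution function, given $X$, of some extended-real random variable. The last bound therefore follows from the Jensen and Dvoretzky-Kiefer-Wolfowitz inequalities. ∎

For a fixed working model, define
$$\zeta_{iQ}=I(U_i\in Q)\{\psi_{\theta_P}(X_i)-g(U_i)\}-I(U_i^*\in Q)h(U_i^*,Z_i),\qquad D_Q=\sum_{i=1}^n(\zeta_{iQ}-\mathbb E\zeta_{iQ}).$$

**Lemma 7.2**
*Suppose that (1) holds and $\Theta\supseteq\Theta_\varepsilon$. Uniformly over $P\in\mathcal P_\varepsilon$:*

a) *$n^{-1}\sum_QD_Q^2/a_Q-\mathbb E_P[e^2/a(U)]\to0$ in mean square.*

b) *$n^{-1}\sum_Q\mathbb ED_Q^4\le CK$.*

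c) *If $\theta'$ is random and $\Pr(|\Psi_P(\theta')|>\Delta)=o(1/n)$, where $\Delta=m_0^{-1/2}\log n$, then*
$$n^{-1}\sum_Q\mathbb E(T_Q(\theta')-H_Q-D_Q)^2\to0.$$

*In particular, c) applies to $\theta'=\tilde\theta$ by (4).*

*Proof.*

Give the vectors $\zeta_i=(\zeta_{iQ})_Q$ the inner product $\langle x,y\rangle=\sum_Qx_Qy_Q/a_Q$. Each has at most two nonzero coordinates, both bounded. A given coordinate is nonzero with probability at most $CR^d$, and $R\to0$. Hence $\|\mathbb E\zeta_1\|^2\le CR^d$ and $\mathbb E\langle\zeta_1,\zeta_2\rangle^2\le CR^d$.

Separating diagonal and off-diagonal terms, $n^{-1}\|\sum_i(\zeta_i-\mathbb E\zeta_i)\|^2$ has mean $\mathbb E\|\zeta_1\|^2+O(R^d)$ and variance $O(n^{-1}+R^d)$. The keys $U_1$ and $U_1^*$ lie in different cubes with probability at most $C\,\mathbb E\min(1,r|\xi_1|/R)$, which tends to zero because $k=o(K)$. Uniform continuity of $h$ and $a$ in $u$ now gives $\mathbb E\|\zeta_1\|^2=\mathbb E_P[e^2/a(U)]+o(1)$, proving a).

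The fourth-moment formula for independent sums gives $\mathbb ED_Q^4\le C(K+K^2)$. There are $n/K$ cubes, which proves b).

For c), note that $\mathbb E\zeta_{iQ}=\int_Q\mu$, where
$$\mu(u)=\int\{\psi_{\theta_P}(x)-g(u)\}p(u,x,z)\,d\nu-\mathbb E\int h(u,z)p(u-r\xi_1,x,z)\,d\nu .$$
Consequently
$$T_Q(\theta')-H_Q-D_Q=\{T_Q(\theta')-T_Q(\theta_P)\}+n\int_Q(\mu-\hat\mu). \tag{5}$$
Both terms of $\mu$ have bounded Hölder norm, and this remains true with any $\theta$ in place of $\theta_P$. Conditioning on $\tilde\theta$ for the first term, each kernel estimate in $\hat\mu$ has bias $O(\ell^s)$ by Taylor's theorem and variance $O(1/(m_0\ell^d))$. Replacing $\tilde\theta$ by $\theta_P$ changes the first target by at most $C|\Psi_P(\tilde\theta)|$, whose mean square is $O(1/m_0)$ by (4). Thus $\mathbb E\int(\hat\mu-\mu)^2\le Cm_0^{-\gamma}$. By the Cauchy-Schwarz inequality, the last term of (5) contributes at most $CKm_0^{-\gamma}\to0$.

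For the other term, choose $\theta_-<\theta_P<\theta_+$ with $\Psi_P(\theta_\mp)=\pm2\Delta$. If $|\Psi_P(\theta')|\le\Delta$, then
$$|T_Q(\theta')-T_Q(\theta_P)|\le T_Q(\theta_-)-T_Q(\theta_+).$$
The right side is a sum of independent variables in $[0,2]$ with total mean at most $CK\Delta$. Its contribution is therefore at most $C(\Delta+K\Delta^2)$, which tends to zero by (1) and Assumption a). On the exceptional event, $n^{-1}\sum_Q(T_Q(\theta')-T_Q(\theta_P))^2\le4n$, so that event contributes $o(1)$. ∎

*Proof of Theorem 3.1.*

First fix a working model. The average $\bar a$ is bounded and converges in probability to $\mathbb E[a(U)]$. By Lemma 7.2 c) and the triangle inequality, replacing $T_Q(\tilde\theta)-H_Q$ by $D_Q$ changes $\hat\Sigma(W)^{1/2}$ by $o_p(1)$. After this replacement, its conditional mean over Step 2 is $\bar a\,n^{-1}\sum_QD_Q^2/a_Q$. Its conditional variance has expectation at most $CK/m_0\to0$. So $\hat\Sigma(W)\to\Sigma_{P_0}(W)$ in probability.

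Let $\mathcal F$ contain the population, the keys and Steps 1 and 2. For any $\mathcal F$-measurable $\theta'$,
$$\hat\Psi(\theta')-\Psi_n(\theta')=\frac1n\sum_Q(w_Q-1)(T_Q(\theta')-H_Q),$$
$$m_1\operatorname{Var}(\hat\Psi(\theta')\mid\mathcal F)=\frac1n\sum_Q\Big(\frac{\bar a}{a_Q}-\frac{m_1}n\Big)(T_Q(\theta')-H_Q)^2. \tag{6}$$
Take $\theta'=\theta_0+y/\sqrt m$. By Lemma 7.2 c),
$$\sqrt m\{\hat\Psi(\theta')-\Psi_n(\theta')\}=\frac{\sqrt m}{n}\sum_Q(w_Q-1)D_Q+o_p(1).$$
Given $\mathcal F$, the summands are independent and centred. Their total variance converges in probability to $\Sigma_{P_0}(W)$ by Lemma 7.2 a). The sum of their fourth moments is at most $Cm^2n^{-4}(n/m)^3\sum_QD_Q^4$, which is $O_p(K/m)$ by Lemma 7.2 b). Lyapunov's theorem gives conditional convergence, in probability, to $N(0,\Sigma_{P_0}(W))$.

The chosen model is $\mathcal F$-measurable and minimises $\Sigma_{P_0}$ over the finite list with probability tending to one. Also $\sqrt m\,\Psi_n(\theta')=-fy+o_p(1)$. Hence $\sqrt m\,\hat\Psi(\theta')\Rightarrow N(-fy,\Sigma^*)$. The limit of $\hat\theta$ follows because $\hat\theta\le\theta'$ if and only if $\hat\Psi(\theta')\le0$.

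For every model, $\mathbb E[e^2\mid U]\ge\sigma_2^2$, so $\Sigma_{P_0}(W)\ge(\mathbb E\sigma_2)^2$ by the Cauchy-Schwarz inequality. This value is approached as $\iota\downarrow0$ by
$$g(u)=\mathbb E[\psi\mid u,\varnothing],\qquad h(u,z)=\mathbb E[\psi\mid u,z]-g(u),\qquad a=(\sigma_2^2+\iota)^{1/2},$$
which is a working model by Assumption b).

To obtain (2), note that Lemma 7.2 does not use $m/n\to0$. With $a\equiv1$, (6) gives the limiting conditional variance $(1-\bar\pi)\mathbb Ee^2$. The term $\sqrt m\,\Psi_n(\theta')$ now converges to $N(-fy,\bar\pi\mathbb E\psi^2)$. It is $\mathcal F$-measurable, so the two limits are independent. ∎

**Lemma 7.3**
*The quantity $\lim_{\varepsilon\to0}\limsup_n\mathcal R_n(\varepsilon)$ is always at most $V_3$. It is at most $V_2$ if $k=o(m^\gamma)$, and at most $V_1$ if $k\to0$.*

*Proof.*

Take $\Theta=\Theta_\varepsilon$ and $m_0=\lfloor\varepsilon'm\rfloor$, and use the one-step estimator $\tilde\theta+\hat\Psi(\tilde\theta)/f$. Its error is
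$$\frac{\hat\Psi(\tilde\theta)-\Psi_n(\tilde\theta)}f+\frac{\Psi_n(\tilde\theta)-\Psi_P(\tilde\theta)}f+\Big\{\tilde\theta-\theta_P+\frac{\Psi_P(\tilde\theta)}f\Big\}.$$
By (3) and (4), $m$ times the mean squares of the last two terms are at most $Cm/n$ and $C\varepsilon'$.

If $k=o(m^\gamma)$, use a single model and choose $K$ to satisfy (1). By (6) and Lemma 7.2, $m$ times the mean square of the first term converges uniformly to $\Sigma_P(W)/\{f^2(1-3\varepsilon')\}$. As $\varepsilon\to0$, $\Sigma_P(W)\to\Sigma_{P_0}(W)$ uniformly over $\mathcal P_\varepsilon$. Taking the infimum over $W$ gives $V_2$.

For the other bounds, sample units independently with probabilities $\pi_i=m_1a_i/\sum_la_l$, let $w_i$ be their Horvitz-Thompson weights, and use
$$\hat\Psi(\theta)=n^{-1}\sum_i\{g_i+w_i(\psi_\theta(X_i)-g_i)\}.$$
Then
$$m_1\operatorname{Var}(\hat\Psi(\tilde\theta)\mid\mathcal F)\le\Big(\frac1n\sum_ia_i\Big)\frac1n\sum_i\frac{(\psi_{\tilde\theta}(X_i)-g_i)^2}{a_i}.$$
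We may replace $\tilde\theta$ by $\theta_P$, since $n^{-1}\sum_i|\psi_{\tilde\theta}(X_i)-\psi_{\theta_P}(X_i)|=|\Psi_n(\tilde\theta)-\Psi_n(\theta_P)|\to0$ in mean. The choices $g_i=\mathbb E_{P_0}[\psi\mid U_i]$ and $a_i=(\sigma_3^2(U_i)+\iota)^{1/2}$ give $V_3$ as $\varepsilon\to0$ and then $\iota\to0$.

If $k\to0$, choose $r'$ with $r=o(r')$ and $nr'^d\to0$. If exactly one big-data key lies within $r'$ of $U_i$, let $\hat Z_i$ be the value on that record, and otherwise let $\hat Z_i=\varnothing$. Then
$$\Pr(\hat Z_i\ne Z_i)\le\Pr(r|\xi_i|>r')+Cnr'^d\to0.$$
Evaluating $\mathbb E_{P_0}[\psi\mid u,z]$ and $(\sigma_1^2(u,z)+\iota)^{1/2}$ at $(U_i,\hat Z_i)$ to define $g_i$ and $a_i$ gives $V_1$ in the same way. ∎

### 7.2 Lower bounds

We now also impose Assumptions d) and e), and fix an arbitrary sequence of strategies. Fix $\iota>0$ and let $\bar\sigma_j=(\sigma_j^2+\iota)^{1/2}$. With conditional expectations taken under $P_0$, define
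$$\phi_1=\frac{\psi-\mathbb E[\psi\mid u,z]}{\bar\sigma_1(u,z)},\qquad\phi_2=\frac{\psi-\mathbb E[\psi\mid u,z]}{\bar\sigma_2(u)},$$
$$\phi_3=\frac{I(z=\varnothing)}{P_0(Z=\varnothing\mid u,x)}\,\bar\phi(u,x),\qquad\bar\phi=\frac{\psi-\mathbb E[\psi\mid u]}{\bar\sigma_3(u)}.$$
By Assumptions b) and d), $\|\phi_j\|_s<\infty$. Direct calculation gives
$$\mathbb E[\phi_j\mid U,Z]=0,\qquad\mathbb E[\phi_j\psi]=\mathbb E[\sigma_j^2/\bar\sigma_j].$$

Divide the key space into $J^d$ equal cubes, called *regions* and indexed by $c$. Either $J=1$ and $\chi\equiv1$, or $J\to\infty$ and $0\le\chi\le1$ is a fixed smooth function supported inside the open unit cube. Let $\chi_c$ be the copy of $\chi$ rescaled to region $c$. For $\phi=\phi_j$, let $P_t$ have density
$$p_t=p_0\Big(1+\sum_ct_c\chi_c\phi\Big),\qquad t\in[-\tau,\tau]^{J^d},$$
where
$$\tau J^s\to0,\qquad\tau^2m/J^d\to\infty. \tag{7}$$
Then $\|p_t-p_0\|_s\le C\tau J^s\to0$, so eventually $P_t\in\mathcal P_\varepsilon$. The distribution of $(U,U^*,Z)$ does not depend on $t$.

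Give the $t_c$ independent priors with density $\tau^{-1}\cos^2(\pi t_c/2\tau)$, which has Fisher information $C/\tau^2$. It suffices to bound the Bayes risk for $\theta(t)=\theta_{P_t}$. The next lemma lets us discard, after seeing the data, regions in which the design has learned too much.

**Lemma 7.4**
*Let $\mathcal D$ contain the observed data and the seed. Suppose its likelihood is proportional to $\prod_cL_c(t_c)$, with each $L_c$ positive and smooth, and put $S_c=(\log L_c)'(t_c)$. Suppose that events $\mathcal E_c$ determined by $\mathcal D$ satisfy*
$$J^{-d}\sum_c\{1-\Pr(\mathcal E_c)\}\to0,\qquad\limsup_n\frac1m\sum_c\mathbb E[I(\mathcal E_c)S_c^2]\le\Gamma,$$
*with probabilities averaged over the prior. Then*
$$\liminf_n\ m\,\mathbb E(\hat\theta-\theta(t))^2\ge\frac{(\int\chi)^2\,(\mathbb E_{P_0}[\sigma_j^2/\bar\sigma_j])^2}{f^2\,\Gamma}.$$

*Proof.*

Let $G_c(\theta)=\mathbb E_{P_0}[\chi_c\phi\psi_\theta]$. If $t$ and $t'$ differ only in coordinate $c$, then
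$$\Psi_{P_t}(\theta(t'))=-(t_c'-t_c)G_c(\theta(t')).$$
Also $|G_c|\le CJ^{-d}$ and $|G_c(\theta)-G_c(\theta_0)|\le CJ^{-d}|\Psi_{P_0}(\theta)|$. Applying (3) with radius $C\tau J^s$ shows that $\theta(t)$ is Lipschitz and that, uniformly almost everywhere,
$$\partial_c\theta=G_c(\theta_0)/f+o(J^{-d}).$$
Continuity in $u$ gives $\sum_cG_c(\theta_0)\to(\int\chi)\,\mathbb E_{P_0}[\phi\psi]$. Therefore
$$\sum_c\mathbb E[I(\mathcal E_c)\partial_c\theta]\to\Big(\int\chi\Big)\mathbb E_{P_0}[\phi\psi]/f. \tag{8}$$

Given $\mathcal D$, the $t_c$ are independent and their densities vanish at $\pm\tau$. Let $S_c^+$ be the posterior score, which is $S_c$ plus the prior score. Integration by parts gives
$$\mathbb E[S_c^+\mid\mathcal D]=0,\qquad\mathbb E[(\hat\theta-\theta(t))S_c^+\mid\mathcal D]=\mathbb E[\partial_c\theta\mid\mathcal D].$$
Multiply the second identity by $I(\mathcal E_c)$, sum, and apply the Cauchy-Schwarz inequality. The cross terms vanish by conditional independence, so
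$$\Big(\sum_c\mathbb E[I(\mathcal E_c)\partial_c\theta]\Big)^2\le\mathbb E(\hat\theta-\theta(t))^2\,\sum_c\mathbb E[I(\mathcal E_c)(S_c^+)^2].$$
The total prior information is $CJ^d/\tau^2=o(m)$. By Minkowski's inequality the last sum is at most $(\Gamma+o(1))m$, and (8) completes the proof. ∎

To control the information in unlinked data, we need the following fact about weighted matchings.

**Lemma 7.5**
*Let $\omega$ be a nonnegative $N\times N$ matrix. Let $M$ be a random bijection from rows to columns with probability proportional to $\prod_i\omega(i,M(i))$. Suppose that at most $\eta N$ rows are marked, and that:*

- *all entries of unmarked rows lie in $[e^{-\eta},e^\eta]$;*
- *each marked row has all entries at most $C_0$, and at least $N/C_0$ entries no smaller than $1/C_0$.*

*If $\eta$ and $1/N$ are small enough in terms of $C_0$, then for every unmarked row $i$ and all columns $j,j'$:*

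a) *$|N\Pr(M(i)=j)-1|\le C\eta$.*

b) *The distributions of $M$ given $M(i)=j$ and given $M(i)=j'$ can be coupled so that the expected number of marked rows on which they disagree is at most $C\eta$.*

*Here $C$ depends only on $C_0$.*

*Proof.*

Take $\eta\le1/(4C_0)$. Call a square submatrix *large* if at most $N/(4C_0)$ rows have been deleted. It has a matching of positive weight, obtained by assigning its marked rows greedily. Consider the weighted random matching on a large submatrix with $N'$ rows.

Suppose that a matching of positive weight sends a marked row $l$ to column $j$. At least $N/(2C_0)$ unmarked rows $i'$ have $\omega(l,M(i'))\ge1/C_0$. Exchanging the columns of $l$ and any such $i'$ multiplies the weight by at least $e^{-2\eta}/C_0^2$. The new matching determines both the old one and $i'$, which is the new owner of $j$. Summing weights gives
$$\Pr(M(l)=j)\le C/N.$$
So each column belongs to a marked row with probability at most $C\eta$. Exchanging the columns of two unmarked rows changes the weight by a factor of at most $e^{4\eta}$. It follows that
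$$\Pr(M(i')=j)=(1+O(\eta))/N' \tag{9}$$
for every unmarked row $i'$ and every column $j$ of the submatrix. This proves a).

The two distributions in b) are weighted matchings on submatrices with the same rows, each having one column that the other lacks. We couple them in rounds.

In each round, draw the owners of the two unshared columns. By (9), we can make them the same unmarked row with probability at least $1-C\eta$, and we call this a success. Whenever the owners coincide, the remaining submatrices are identical, and we finish with a common matching.

Otherwise the owners are distinct rows $o_1$ and $o_2$. Draw the column of $o_2$ in the first matching and the column of $o_1$ in the second from their conditional distributions, and delete the assigned rows and columns. The remaining submatrices again have the same rows and differ in at most one column. If they differ, start another round.

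A success creates no disagreement on a marked row, and a failure creates at most two. The submatrices stay large for the first $\lfloor N/(10C_0)\rfloor$ rounds, after which we complete the matchings independently. The expected number of marked disagreements is at most
$$2\sum_{l\ge1}(C\eta)^l+N(C\eta)^{\lfloor N/(10C_0)\rfloor}=O(\eta).\qquad∎$$

Subdivide the regions into cubes of side $b$, called *blocks*, with
$$b\to0,\qquad b/r\to0,\qquad nb^d/\log n\to\infty. \tag{10}$$
Enlarge the initial data by revealing, for each block and in random order, the pairs $(U_i^*,Z_i)$ of all units whose true keys lie in it, including units outside $B$. The *history* consists of these lists, the frame, the seed and the responses so far.

For a given block, write $u_0$ for its centre, $N$ for its number of units and $(u_j^*,z_j)$ for its listed pairs. Let $M(i)$ be the position of unit $i$'s pair in the list. Write $q_r$ for the density of $r\xi_i$ modulo one. By Assumptions b) and e) and (10), there is a sequence $\beta\to0$ such that
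$$e^{-\beta}\le\frac{p_t(x,z\mid u)\,q_r(u^*-u)}{p_t(x,z\mid u_0)\,q_r(u^*-u_0)}\le e^\beta \tag{11}$$
for every block, every $u$ in it and all $t,x,z,u^*$.

Conditional densities of $X$ are taken with respect to $\nu_X$. By Assumption d), $p_t(x\mid u,z)$ is bounded, while $p_t(x\mid u,\varnothing)$, $p_0(x\mid u)$ and $P_0(Z=\varnothing\mid u)$ are bounded away from zero. Put
$$v(u,z)=\sigma_1^2(u,z)/\bar\sigma_2^2(u),$$
so that $\mathbb E[v(U,Z)\mid U]\le1$. Fix a small $\eta>0$. Let $\mathcal G$ be the event that every block has $N\ge nb^d/C$ and satisfies
$$\Big|\frac1N\sum_jI(z_j=\varnothing)-P_0(Z=\varnothing\mid u_0)\Big|\le\eta,\qquad\frac1N\sum_jv(u_0,z_j)\le1+\eta,$$
$$\int\Big|\frac1N\sum_jp_0(x\mid u_0,z_j)-p_0(x\mid u_0)\Big|\,d\nu_X\le\eta .$$
This event is determined by the initial history.

**Lemma 7.6**
*Under every $P_t$, $\mathcal G$ fails with the same probability, which is $o(n^{-2})$. For large $n$, suppose that $\mathcal G$ holds and at most $\eta N$ units of a block have been sampled. Then the distribution of $M$ given the history satisfies the assumptions of Lemma 7.5, with the sampled units marked and $C_0$ independent of $\eta$.*

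*Proof.*

The bound on $N$ follows from the binomial Chernoff inequality. Given the frame, the $Z_i$ are independent, with distributions within a factor $e^\beta$ of the one at $u_0$. By Hoeffding's inequality, each of the three averages, with $x$ fixed in the third, is within $\eta/2$ of its mean at $u_0$ except with probability $2e^{-\eta^2N/C}$. Fubini's theorem and Markov's inequality give the integrated bound at the cost of a factor $C/\eta$ in probability. A union bound over at most $n$ blocks and (10) prove the first claim.

Selection decisions are functions of the history, so they contribute no factor to the conditional distribution of the matchings. These are therefore independent across blocks, with product weights.

For an unsampled unit $i$, we may take $\omega(i,j)$ to be the density of $(u_j^*,z_j)$ given $U_i$, divided by its density given $u_0$. This lies in $[e^{-\beta},e^\beta]$ by (11). For a sampled unit, the same ratio is multiplied by $p_t(X_i\mid U_i,z_j)$. That factor is bounded, and is bounded away from zero when $z_j=\varnothing$. On $\mathcal G$, a fixed positive fraction of the columns have $z_j=\varnothing$. ∎

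The next lemma shows that a design cannot screen units by their big-data values, even if it exhausts whole blocks.

**Lemma 7.7**
*If (10) holds, then uniformly in $t$,*
$$\mathbb E_{P_t}\sum_{i\in A}v(U_i,Z_i)\le(1+C\eta+o(1))m.$$

*Proof.*

Replacing each $U_i$ by its block centre changes the expectation by $o(m)$. After the design stops, continue selecting the remaining units in index order. In a given block, let $Y_1,\dots,Y_N$ be the values of $v(u_0,Z_i)$ in order of selection. Let $N_A$ be the number actually sampled, and put $L=\lceil\eta N\rceil$.

On $\mathcal G$, Lemmas 7.5 a) and 7.6 show that each of the first $L$ values has conditional mean at most $1+C\eta$ when it is selected. Hence
$$\mathbb E\Big[I(\mathcal G)\sum_{l\le\min(N_A,L)}Y_l\Big]\le(1+C\eta)\,\mathbb E\min(N_A,L). \tag{12}$$

For the later values, condition on the frame and change measure so that the triples $(X_i,Z_i,U_i^*)$ in this block are i.i.d. with their distribution at $u_0$. Given the unordered triples, the other blocks and the seed, their assignment to units is then uniform. Whichever unit is chosen next receives a uniform draw from the remaining triples. Under the new measure, the $Y_l$ are thus a random ordering of an i.i.d. sample, and so are i.i.d. with some mean $\bar v\le1$.

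By (11), the original measure has density at most $e^{\beta N}$ with respect to the new one. Hoeffding's inequality therefore gives
$$\Pr\Big(\Big|\sum_{l\le l'}(Y_l-\bar v)\Big|>\eta l'\text{ for some }l'\ge L\ \Big|\ \text{frame}\Big)\le2N\exp(\beta N-\eta^3N/C).$$
Since $\eta$ is fixed and $\beta\to0$, (10) shows that no block has such a deviation, except with probability $o(n^{-2})$. In the absence of a deviation,
$$\sum_{L<l\le N_A}Y_l\le\max(N_A-L,0)+2\eta N_A .$$
Add this to (12), sum over blocks and use $\mathbb E|A|\le m$. The exceptional events contribute $o(1)$, because the whole sum is at most $Cn$. ∎

We also need to show that a response from a lightly sampled block is hardly more informative than it would be without big data.

**Lemma 7.8**
*Let $\phi=\phi_3$, and suppose that (10) holds and $n$ is large. Suppose that $\mathcal G$ holds and the next unit $i$ lies in region $c$, in a block with at most $\eta N$ units already sampled. Then the density $\bar p_t$ of $X_i$ given the history satisfies*
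$$\int\frac{(\partial_c\bar p_t)^2}{\bar p_t}\,d\nu_X\le1+C\eta.$$

*Proof.*

With all expectations conditional on the history under $P_t$,
$$\bar p_t(x)=\mathbb E[p_t(x\mid U_i,z_{M(i)})].$$
Lemma 7.5 a), the definition of $\mathcal G$, and $\tau,\beta\to0$ give
$$\bar p_t\ge1/C,\qquad\int|\bar p_t(x)-p_0(x\mid U_i)|\,d\nu_X\le C\eta. \tag{13}$$
Differentiating both the density and the matching weights,
$$\partial_c\bar p_t(x)=\chi_c(U_i)\,\mathbb E[p_0(x\mid U_i,z_{M(i)})\phi_3(U_i,x,z_{M(i)})]+\operatorname{Cov}\big(p_t(x\mid U_i,z_{M(i)}),\Lambda\big),$$
where
$$\Lambda=\sum_{l\text{ sampled in the block}}\frac{\chi_c(U_l)\phi_3(U_l,X_l,z_{M(l)})}{1+t_c\chi_c(U_l)\phi_3(U_l,X_l,z_{M(l)})}.$$
Each summand of $\Lambda$ is bounded and depends on the column of one marked row. By Lemma 7.5 b), $\mathbb E[\Lambda\mid M(i)=j]$ varies by at most $C\eta$ with $j$. The other argument of the covariance is a bounded function of $M(i)$, so the covariance is $O(\eta)$ uniformly in $x$.

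By Bayes' rule, the first term equals
$$\chi_c(U_i)\,p_0(x\mid U_i)\,\bar\phi(U_i,x)\,\frac{\Pr(z_{M(i)}=\varnothing)}{P_0(Z=\varnothing\mid U_i)}.$$
The final ratio is $1+O(\eta)$ by Lemma 7.5 a) and $\mathcal G$. Combining these estimates with (13), the information is at most
$$\int\bar\phi(U_i,x)^2p_0(x\mid U_i)\,d\nu_X+C\eta\le1+C\eta.\qquad∎$$

*Proof of Theorem 4.1.*

The upper bounds are Lemma 7.3. For each lower bound we verify Lemma 7.4 with $\Gamma=1+C\eta$. We then let $\eta\to0$, followed by $\int\chi\to1$ and $\iota\to0$, so that $\mathbb E[\sigma_j^2/\bar\sigma_j]\to\mathbb E\sigma_j$.

*The bounds $V_1$ and $V_2$.* Take $J=1$, $\tau=m^{-1/4}$ and $\mathcal E_1$ the sure event. Let $\mathcal D$ also reveal $(U_i^*,Z_i)$ for every unit. The design itself still uses only the original data. The likelihood is proportional to $\prod_{i\in A}\{1+t\phi(U_i,X_i,Z_i)\}$. Its score is a sum of at most $n$ martingale differences, so
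$$\mathbb E_{P_t}S_1^2\le(1+o(1))\,\mathbb E_{P_t}\sum_{i\in A}\mathbb E_{P_0}[\phi^2\mid U_i,Z_i].$$
For $\phi=\phi_1$, every summand is at most one, which gives the lower bound $V_1$ for any $k$. For $\phi=\phi_2$, the summand is $v(U_i,Z_i)$. If $k/\log n\to\infty$, blocks satisfying (10) exist, and Lemma 7.7 gives the lower bound $V_2$.

*The bound $V_3$.* Take $\phi=\phi_3$ and let $\mathcal D$ be the final history. Its likelihood is proportional to the product of the successive densities $\bar p_t(X_i)$. Each depends only on the parameter of the region containing unit $i$, which gives the required factorisation.

Let $\mathcal E_c$ be the event that $\mathcal G$ holds and no block in region $c$ ends with more than $\eta N$ sampled units. Let $S_c'$ be the sum of the scores $\partial_c\log\bar p_t(X_i)$ over those selections in region $c$ to which Lemma 7.8 applies. Whether it applies is known before the response is seen, so $S_c'$ is a sum of martingale differences. Moreover $S_c=S_c'$ on $\mathcal E_c$. Therefore
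$$\sum_c\mathbb E[I(\mathcal E_c)S_c^2]\le\sum_c\mathbb E[S_c'^2]\le(1+C\eta)m .$$
It remains to choose $J$, $\tau$ and $b$ so that (7) and (10) hold and the expected fraction of discarded regions tends to zero.

If $k/m^\gamma\to\infty$, choose $J\to\infty$ with $J/m^{1/(2s+d)}\to0$ so slowly that $kJ^d/m\to\infty$. Then $J^d/m=o(J^{-2s})$, so some $\tau$ satisfies (7). Since also $n/m\to\infty$, we can choose $b=o(r)$, with $1/(bJ)$ a positive integer, such that
$$nb^dJ^d/m\to\infty.$$
For large $n$ this gives $nb^d\ge m/J^d\ge m^\gamma$, so (10) holds. On $\mathcal G$, each discarded region contains at least $\eta nb^d/C$ sampled units. The expected fraction discarded is thus at most
$$1-\Pr(\mathcal G)+\frac{Cm}{\eta\,nb^dJ^d}\to0 .$$

Finally, for Poisson sampling with $k/\log n\to\infty$, take $J=1$, $\tau=m^{-1/4}$ and any blocks satisfying (10). All inclusion probabilities are eventually below $\eta/2$. By Hoeffding's inequality, a block has more than $\eta N$ sampled units with conditional probability at most $e^{-\eta^2N/2}$. A union bound gives $\Pr(\mathcal E_1)\to1$, and the lower bound $V_3$ follows. ∎
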